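# Active Treatment Effect Estimation with Oracle Risk under Every Symmetric Convex Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

When only part of a finite population can be enrolled in an experiment, covariates should guide both enrolment and assignment. Zhang, Wang, Li and Lin (2025) bound the variance of a regression-adjusted treatment effect estimator that uses $m+O(d/\varepsilon)$ units, where $d$ is the number of covariates. We give an unbiased design with the same sample complexity that controls the whole error distribution. Under every symmetric convex loss, its error is dominated by $1+\varepsilon$ times the error of an oracle that samples $m$ units on average and knows the best regression coefficients. The only remainder corresponds to a term already present in the earlier bound. For squared loss, this removes the ridge penalty, the robustness factor, the condition on sampling weights and the failure event. Other losses give Bernstein bounds at all confidence levels and guarantees for vector outcomes in any norm. We also prove that, in the worst case, every outcome-blind weighting procedure with this guarantee needs $\Omega(d/\varepsilon)$ extra units.

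## 1. Introduction

Covariates are often recorded for a whole population, while treating and following up a unit is costly. The experimenter must then choose a small sample, assign treatments within it, and estimate the average treatment effect (ATE) of the population. The sample may be only moderately larger than the number of covariates, so guarantees have to hold at the actual sample size.

Addanki et al. (2022) and Ghadiri et al. (2023) approached this problem through leverage scores and the Gram–Schmidt Walk (GSW) design of Harshaw et al. (2024). The RWAS estimator of Zhang et al. (2025) lowers the sample size of Ghadiri et al. to $m+O(d/\varepsilon)$. Let $t$ and $\mu$ be the difference and the sum of the two potential outcome vectors, and let $\tilde X$ be the covariate matrix with an intercept. Their Theorem 4.5 states that, with probability $1-\delta$, the mean squared error is at most

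$$
\frac{Cd\|\mu\|_\infty^2}{\varepsilon n^2}
+\min_\beta\left[\frac{\|\tilde X\beta-\mu\|_2^2}{\phi\,mn}+\frac{\zeta^2\|\beta\|_2^2}{(1-\phi)m^2}\right]
+\frac{1+\eta_0}{mn}\min_\beta\|\tilde X\beta-t\|_2^2
+\frac{d\|\mu\|_\infty^2}{mn\,\underline w}.
\tag{1}
$$

Here $\phi\in(0,1)$ is the GSW robustness parameter, $\zeta$ is the largest row norm, $\eta_0$ is a regression accuracy, and $\underline w$ is a lower bound on the sampling weights.

A variance bound yields only polynomial tails. It also says little about the largest error among many outcomes, such as the values of a distribution function. An oracle that knew the regression coefficients would have neither difficulty, because its error is a sum of independent residual terms. We therefore ask: *how many extra units does it take to match this oracle under every symmetric convex loss at once?*

Our contributions are the following.

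- We construct an unbiased design, Convex-Order Active Sampling (`COAS`), that never enrols more than $m+O(d/\varepsilon)$ units. Its error is dominated by $1+\varepsilon$ times the oracle error, up to a remainder corresponding to the first term of (1). The covariates and outcomes are arbitrary.
- We prove that the overhead $d/\varepsilon$ is optimal for this guarantee. At equal budgets, the optimal factor is $1+\Theta(\sqrt{d/m})$.
- The main tool is a new rounding result. One can preserve $r$ linear constraints exactly, leave $O(r/\eta)$ coordinates fractional, and be dominated in convex order by independent rounding to $\{-\eta,1+\eta\}$.

Section 2 reviews related work and Section 3 sets up the problem. Section 4 presents the design and its guarantees. Sections 5 and 6 treat optimality and interference, and Section 7 concludes. Proofs are in the appendices.

## 2. Literature review

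We discuss the statistical problem first and then the tools behind our construction.

**Finite-sample guarantees in experimental design.** Harshaw et al. (2024) prove variance and sub-Gaussian bounds for GSW in terms of a ridge loss, and Cytrynbaum (2026) studies balance beyond low dimension. Abadie et al. (2025) and Song (2026) analyze regression adjustment in finite samples. These works enrol the whole population.

**Active sampling.** The closest results are those of Ghadiri et al. (2023) and Zhang et al. (2025). The latter builds on the active regression method of Chen and Price (2019). We borrow from both papers the idea of setting aside a small group that is randomized separately, although we fit no regression on it. Repeated halving of the population was used by Addanki et al. (2022). Gao et al. (2026) study budgeted experiments under linear realizability, which we do not assume.

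**Balanced sampling and dependent rounding.** The cube method of Deville and Tillé (2004) preserves linear constraints along a martingale. Harris et al. (2017) trade a few fractional coordinates for approximate independence. Our random steps are the sub-isotropic steps of Bansal and Garg (2017). Bansal (2019) used them to obtain Bernstein's inequality for linear statistics, losing a factor of at least 20 in the exponent. Tracking an expectation under a product law along a rounding path is familiar from pipage rounding (Harvey and Olver, 2014). Our additions are the smoothed product law of Appendix A and the schedule along which it is widened.

**Convex order.** Hoeffding (1963) compared sampling with and without replacement under all convex losses. Van Handel (2025) shows that sub-Gaussian vectors are dominated by a constant multiple of a Gaussian. Ercan (2026) gives Gaussian convex-order bounds for vector balancing and rounding. A Gaussian reference costs a factor of at least $\sqrt{\pi/2}$ even for one random sign, as the loss $|x|$ shows. To our knowledge, domination by the independent design itself, with factor arbitrarily close to one and under arbitrary linear constraints, is new.

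## 3. Framework and notation

Unit $i\in[n]$ has known covariates $X_i\in\mathbb R^d$, where $d\ge1$. Write $\tilde X=[\mathbf 1,\ X-\bar X]$, with rows $\tilde X_i$. The potential outcomes $Y_i(0),Y_i(1)\in\mathbb R^D$ are fixed. Zhang et al. treat the case $D=1$. All randomness comes from the design.

**Assumption 3.1 (SUTVA).** The outcome of a unit depends only on its own treatment.

**Definition 3.2 (ATE).** Put $t_i=Y_i(1)-Y_i(0)$, $\mu_i=Y_i(1)+Y_i(0)$ and $\tau=\frac1n\sum_it_i$.

We code treatment by $Z_i=1$ and control by $Z_i=-1$. The observed outcome $Y_i$ then satisfies $2Z_iY_i=t_i+Z_i\mu_i$.

Fix probabilities $\pi_i\in(0,1]$ and let $m=\sum_i\pi_i$. The main example is $\pi_i=m/n$. For a pair $\beta=(\beta_t,\beta_\mu)$ of $(d+1)\times D$ matrices, define the residuals
$$r_i^t=t_i-\beta_t^\top\tilde X_i,\qquad r_i^\mu=\mu_i-\beta_\mu^\top\tilde X_i .$$

**Definition 3.3 (Oracle).** The oracle draws independent enrolment indicators $\xi_i\sim\mathrm{Bernoulli}(\pi_i)$ and independent uniform treatments $\sigma_i\in\{\pm1\}$. It uses the regression-adjusted Horvitz–Thompson estimator with coefficients $\beta$, whose error is
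$$
\mathcal E_\beta=\Gamma_\beta(\xi,\sigma),\qquad
\Gamma_\beta(u,z)=\frac1n\sum_{i=1}^n\Big[\Big(\frac{u_i}{\pi_i}-1\Big)r_i^t+\frac{u_i}{\pi_i}z_ir_i^\mu\Big].
\tag{2}
$$
It may choose $\beta$ knowing all potential outcomes and the loss.

A *symmetric convex loss* is a convex $\ell:\mathbb R^D\to\mathbb R$ with $\ell(-x)=\ell(x)$. For bounded random vectors, $W\le_{\rm cx}W'$ means that $\mathbb E\Phi(W)\le\mathbb E\Phi(W')$ for every convex $\Phi$. This implies $\mathbb EW=\mathbb EW'$. A coordinate of a vector in $[0,1]^n$ is *fractional* if it lies in $(0,1)$.

## 4. Method

The design first rounds the treatment probabilities and then rounds the enrolment probabilities. Both roundings preserve covariate totals exactly, so fitted values cancel for every $\beta$ simultaneously. The task is to do this without making any other convex function of the design much larger than under independent sampling.

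### 4.1. Theoretical results on balanced rounding

**Theorem 4.1 (Rounding in convex order).** *Let $x\in[0,1]^n$ and $\eta\in(0,1]$. Let $V\subseteq\mathbb R^n$ be a subspace of dimension at most $r$, where $r\ge1$. The output $u\in[0,1]^n$ of Algorithm 1 satisfies:*

1. *$u-x\perp V$;*
2. *$u$ has at most $C_0r/\eta$ fractional coordinates, for an absolute constant $C_0$;*
3. *$u\le_{\rm cx}\chi$, where the $\chi_i\in\{-\eta,1+\eta\}$ are independent with means $x_i$.*

*The expected number of steps is $O(n^4/\eta^2)$.*

---

**Algorithm 1** `ROUND`$(x,V,\eta)$

1. Set $a=\eta/4$, $\gamma=a/(12n)$ and $j_0=-\lceil\log_2n\rceil$. Let $J$ be the largest integer with $2^Ja\le1/4$. Put
$$\kappa_j=\tfrac{a^2}{9}\max\{1,2^{4(j-1)/3}\},\qquad s_j=4r/\kappa_j .$$
2. Set $u=x$, and let the *target* $o_i\in\{0,1\}$ be an endpoint nearest to $x_i$. Throughout, write $y_i=|u_i-o_i|$, and call $i$ *active* if $\gamma<y_i<2/3-\gamma$.
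3. For rounds $j=j_0,\dots,J$:
   - While at least $s_j$ coordinates are active, choose $\Sigma\succeq0$ of trace one, supported on the active coordinates, such that
   $$\Sigma V=0,\qquad\Sigma(\mathbf 1-2o)=0,\qquad\Sigma\preceq(1+\kappa_j)\operatorname{diag}\Sigma .$$
   Update $u\leftarrow u+\gamma\Sigma^{1/2}\theta$, with $\theta$ uniform on the unit sphere of $\mathbb R^n$.
   - Then switch the target $o_i$ of every coordinate with $y_i\ge2/3-\gamma$.
4. Let $N=\{i:y_i\le\gamma\}$. While more than $r+1$ coordinates of $N$ have $y_i>0$, choose $v\ne0$ supported on them and orthogonal to $V$ and $\mathbf 1-2o$. Move to one of the two endpoints of $(u+\mathbb Rv)\cap[0,1]^n$, with probabilities that make the move mean zero.

**Output:** $u$.

---

Each round roughly halves the total distance to the targets. Later rounds tolerate more correlation, which lets the walk continue with fewer active coordinates. The proof is in Appendix A.

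The additive margin $\eta$ is too coarse when $\pi_i$ is small. Algorithm 2 turns it into a relative margin by thinning in stages. We describe it for $\pi_i\le1/2$. A coordinate with $\pi_i=1$ stays at one. If $1/2<\pi_i<1$, we run the algorithm with $1-\pi_i$, negate coordinate $i$ in $V$, and return $1-u_i$.

---

**Algorithm 2** `THIN`$(\pi,V,\eta)$

1. Set $\nu_i=\lfloor\log_2(1/\pi_i)\rfloor$, $q_i=\pi_i^{1/\nu_i}\in[\frac14,\frac12]$, $\eta_l=\frac\eta4(\frac23)^l$ and $u=\pi$. Initially no coordinate is marked.
2. For stages $l=\max_i\nu_i,\dots,1$:
   - Let $I=\{i:\nu_i\ge l,\ u_i>0\}$. Let $V_l\subseteq\mathbb R^I$ be spanned by the vectors $(v_iu_i/q_i)_{i\in I}$ for $v\in V$, and by the indicator of the marked coordinates.
   - Draw $\rho=$ `ROUND`$(q_I,V_l,\eta_l/4)$. For $i\in I$, set $u_i\leftarrow u_i\rho_i/q_i$, and mark $i$ if $\rho_i$ is fractional.

**Output:** $u$.

---

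**Lemma 4.2 (Thinning).** *Let $\dim V\le r$ and $\eta\in(0,1]$. Algorithm 2 returns $u\in[0,1]^n$ with $u-\pi\perp V$ and at most $96C_0(r+1)/\eta$ fractional coordinates. Moreover $u\le_{\rm cx}\Xi$, where $\Xi$ has independent coordinates and the law of $\Xi_i$ depends only on $(\pi_i,\eta)$. On a suitable probability space,*
$$
\Xi=\sum_\alpha c_\alpha\,\mathbb E[\xi\mid\mathcal F_\alpha],\qquad\sum_\alpha c_\alpha=1,\qquad\sum_\alpha|c_\alpha|\le e^\eta,
\tag{3}
$$
*for finitely many constants $c_\alpha$ and $\sigma$-fields $\mathcal F_\alpha$, with $\xi$ as in Definition 3.3.*

The proof is in Appendix B.

### 4.2. Finite-sample bound of ATE estimation

---

**Algorithm 3** `COAS`$(X,\pi,\varepsilon)$

1. Put $\eta=\varepsilon/8$ and $z=2\cdot$`ROUND`$(\frac12\mathbf 1,\operatorname{col}\tilde X,\eta)-\mathbf 1$. Let $S=\{i:|z_i|<1\}$ and $\bar S=[n]\setminus S$.
2. Let $V$ be the column space of the matrix with rows $(1,\ \tilde X_i^\top/\pi_i,\ z_i\tilde X_i^\top/\pi_i)$, $i\in\bar S$. Draw $u=$ `THIN`$(\pi_{\bar S},V,\eta)$. For $i\in\bar S$, set $w_i=u_i/\pi_i$ and $Z_i=z_i$.
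3. For $i\in S$, set $w_i=1$ and independently draw $Z_i\in\{\pm1\}$ with mean $z_i$.
4. Enrol the units with $w_i>0$ and apply the treatments $Z_i$.

**Output:** $\hat\tau=\frac2n\sum_iw_iZ_iY_i$.

---

The weights are nonnegative, and each enrolled unit is observed in one arm only. The design depends on neither the outcomes nor the loss.

**Theorem 4.3 (ATE estimation upper bound).** *There is an absolute constant $C$ such that the following holds for all $X$, $\pi$ and $\varepsilon\in(0,1]$, with $k=\lceil Cd/\varepsilon\rceil$. Algorithm 3 enrols at most $m+k$ units, $|S|\le k$, and $\mathbb E\hat\tau=\tau$. Write*
$$\hat\tau-\tau=A+B,\qquad B=\frac1n\sum_{i\in S}(Z_i-z_i)\mu_i .$$
*Then, for every outcome dimension and every symmetric convex loss,*
$$
\mathbb E\,\ell(A)\le\inf_\beta\mathbb E\,\ell\big((1+\varepsilon)\mathcal E_\beta\big).
\tag{4}
$$
*For scalar outcomes, with further independent uniform signs $\sigma_1',\dots,\sigma_k'$,*
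$$
\mathbb E\,\ell(\hat\tau-\tau)\le\inf_\beta\mathbb E\,\ell\Big((1+\varepsilon)\mathcal E_\beta+\frac{2\|\mu\|_\infty}{n}\sum_{j=1}^k\sigma_j'\Big).
\tag{5}
$$

The variable on the right of (5) is a sum of independent terms, so classical inequalities apply to it directly.

**Corollary 4.4.** *Let $\pi_i=m/n$. For scalar outcomes and any $\beta$, put*
$$
v_\beta=(1+\varepsilon)^2\,\frac{\|r^\mu\|_2^2+(1-\frac mn)\|r^t\|_2^2}{mn}+\frac{4k\|\mu\|_\infty^2}{n^2},
$$
$$
b_\beta=\max\Big\{\frac{1+\varepsilon}m\max_i\big(|r_i^t|+|r_i^\mu|\big),\ \frac{2\|\mu\|_\infty}n\Big\}.
$$

1. *(Variance.) $\mathbb E(\hat\tau-\tau)^2\le\min_\beta v_\beta$.*
2. *(Tails.) For every $\beta$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$|\hat\tau-\tau|\le\sqrt{2v_\beta\log(2/\delta)}+\tfrac13b_\beta\log(2/\delta).$$
3. *(Vector outcomes.) For every $D$ and every norm on $\mathbb R^D$,*
$$\mathbb E\|\hat\tau-\tau\|\le(1+\varepsilon)\inf_\beta\mathbb E\|\mathcal E_\beta\|+\frac2n\max_{|I|\le k}\mathbb E\Big\|\sum_{i\in I}\sigma_i\mu_i\Big\|.$$

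Both results are proved in Appendix C.

Part 1 can be compared with (1) term by term. The first term of (1) is kept, up to a constant. The factor $1/\phi$ and the ridge penalty are together replaced by $(1+\varepsilon)^2$. The treatment effect residual gains the finite population correction $1-m/n$. The last term of (1) and the failure event disappear. Parts 2 and 3 have no counterpart in (1), and their sample size depends on neither $\delta$ nor $D$.

| Method | Units enrolled | Guarantee | Ridge penalty |
|---|---|---|---|
| Harshaw et al. (2024) | $n$ | variance, sub-Gaussian tails | yes |
| Ghadiri et al. (2023) | $m+O(d\log(d/\delta)/\varepsilon^2)$ | variance, on a good event | yes |
| Zhang et al. (2025) | $m+O(d/\varepsilon)$ | variance, on a good event | yes |
| Theorem 4.3 | $m+O(d/\varepsilon)$ | every symmetric convex loss | no |

*Table 1. Finite-sample guarantees for ATE estimation.*

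## 5. Additional discussion: lower bound

Can the overhead $d/\varepsilon$ be reduced? Call a procedure an *outcome-blind weighting procedure* if it draws $(w,Z)$ without using the outcomes and reports $\frac2n\sum_iw_iZ_iY_i$, with $w_i=0$ outside the sample. The weights may have either sign. Least squares adjustment is linear in the outcomes, so this class contains RWAS as well as `COAS`.

**Theorem 5.1 (Lower bound).** *Let $d$ divide both $m$ and $n$, with $n\ge4m$. Let $\pi_i=m/n$, and let $X$ consist of the indicators of $d$ equal strata. Suppose an outcome-blind weighting procedure enrols at most $m+k$ units in expectation. Suppose also that*
$$\mathbb E\,\ell(\hat\tau-\tau)\le\inf_\beta\mathbb E\,\ell\big((1+\varepsilon)\mathcal E_\beta\big)$$
*for all $D$, all symmetric convex losses and all outcomes with $\mu=0$. Then*
$$k\ge\tfrac1{10}\sqrt{md}-2\varepsilon m .$$
*In particular, if $\varepsilon\le1/40$ and $m=d\lfloor(40\varepsilon)^{-2}\rfloor$, then $k\ge d/(1200\varepsilon)$.*

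`COAS` meets these hypotheses, because $B=0$ when $\mu=0$. Its worst-case overhead is therefore optimal up to a constant. The result can also be expressed at equal budgets.

**Corollary 5.2.** *There is an absolute constant $C'$ such that, for $C'd\le m\le n/2$ and $\pi_i=m/n$, a version of `COAS` that enrols at most $m$ units satisfies (4) with factor $1+O(\sqrt{d/m})$. In the setting of Theorem 5.1, a procedure that enrols at most $m$ units needs a factor of at least $1+\frac1{20}\sqrt{d/m}$.*

The proofs are in Appendix D.

*Remark 5.3.* A remainder such as $B$ cannot be avoided. Let $X$ consist of the indicators of $d$ individual units. Give these units independent uniform potential outcomes in $\{\pm M/2\}$, and set all other outcomes to zero. The oracle error is zero and $\|\mu\|_\infty\le M$. Any experiment leaves at least $d$ of these independent outcomes unobserved. Hence every estimator has mean squared error at least $dM^2/(4n^2)$ on some instance.

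## 6. Additional discussion: SUTVA assumption

The thinning step does not use Assumption 3.1. It therefore applies under arbitrary interference when the budget counts outcome measurements.

Take any network design with an estimator $\hat\tau_{\rm full}=\frac1n\sum_ia_iY_i$, where the $a_i$ are determined by the intervention. One example is the conflict graph design of Kandiros et al. (2024). Let $G_i\in\mathbb R^d$ be any features of the covariates, the network and the intervention.

After the intervention, draw $u=$ `THIN`$(\pi,V,\varepsilon/2)$, where $V$ is the column space of the matrix with rows $(1,a_iG_i^\top/\pi_i)$. Report $\hat\tau=\frac1n\sum_i(u_i/\pi_i)a_iY_i$.

**Proposition 6.1.** *For $\varepsilon\in(0,1]$, this estimator measures at most $m+O(d/\varepsilon)$ outcomes. Conditionally on the intervention, it has mean $\hat\tau_{\rm full}$, and every symmetric convex loss satisfies*
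$$
\mathbb E\,\ell(\hat\tau-\hat\tau_{\rm full})\le\inf_\beta\mathbb E\,\ell\Big(\frac{1+\varepsilon}n\sum_i\Big(\frac{\xi_i}{\pi_i}-1\Big)a_i(Y_i-\beta^\top G_i)\Big).
$$

In particular, subsampling adds no bias. The proof is in Appendix E.

## 7. Conclusion and Discussion

With $O(d/\varepsilon)$ extra units, a single design matches the regression oracle up to a factor $1+\varepsilon$ and a small remainder, under every symmetric convex loss. No outcome-blind weighting procedure can do so with a smaller order of overhead.

Some limitations remain. The lower bound concerns the simultaneous guarantee, and does not show that $d/\varepsilon$ extra units are needed for scalar squared loss alone. The variance of the remainder is shown to be optimal only up to a factor of order $1/\varepsilon$. Finally, our constants are large, and the step count assumes real arithmetic and a semidefinite feasibility solver. We report no experiments, and a practical implementation is left open.

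## References

- Abadie, A., Ghadiri, M., Jadbabaie, A., and JafariNodeh, M. (2025). Unbiased regression-adjusted estimation of average treatment effects in randomized controlled trials. arXiv:2511.03236.
- Addanki, R., Arbour, D., Mai, T., Musco, C., and Rao, A. (2022). Sample constrained treatment effect estimation. *NeurIPS*.
- Bansal, N. (2019). On a generalization of iterated and randomized rounding. *STOC*; arXiv:1811.01597.
- Bansal, N. and Garg, S. (2017). Algorithmic discrepancy beyond partial coloring. *STOC*.
- Chen, X. and Price, E. (2019). Active regression via linear-sample sparsification. *COLT*.
- Cytrynbaum, M. (2026). The limits of experimental design: covariate balance beyond low dimension. arXiv:2608.18057.
- Deville, J.-C. and Tillé, Y. (2004). Efficient balanced sampling: the cube method. *Biometrika*.
- Ercan, E. (2026). Vector balancing in convex order. arXiv:2609.38228.
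- Gao, J. et al. (2026). Budgeted active experimentation for treatment effect estimation from observational and randomized data. arXiv:2602.22021.
- Ghadiri, M., Arbour, D., Mai, T., Musco, C., and Rao, A. (2023). Finite population regression adjustment and non-asymptotic guarantees for treatment effect estimation. *NeurIPS*.
- Harris, D., Pensyl, T., Srinivasan, A., and Trinh, K. (2017). Dependent randomized rounding for clustering and partition systems with knapsack constraints. arXiv:1709.06995.
- Harshaw, C., Sävje, F., Spielman, D., and Zhang, P. (2024). Balancing covariates in randomized experiments with the Gram–Schmidt Walk design. *JASA*.
- Harvey, N. and Olver, N. (2014). Pipage rounding, pessimistic estimators and matrix concentration. *SODA*.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA*.
- Kandiros, V., Pipis, C., Daskalakis, C., and Harshaw, C. (2024). The conflict graph design: estimating causal effects under arbitrary neighborhood interference. Preprint.
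- Song, D. (2026). Design-based finite-sample analysis for regression adjustment. *AISTATS*.
- van Handel, R. (2025). On the subgaussian comparison theorem. arXiv:2512.18588.
- Zhang, Z., Wang, H., Li, H., and Lin, Z. (2025). Active treatment effect estimation via limited samples. *ICML*, PMLR 267.

# Supplementary Material

Three auxiliary facts used below are collected in Appendix F.

## A. The proof of Theorem 4.1

### A.1. The algorithm is well defined

We have $a\le1/4$ and $0<\kappa_j<1$ for $j\le J$. Suppose $s\ge4r/\kappa_j$ coordinates are active. There are at most $r+1\le2r$ linear constraints, and
$$1-\frac{r+1}s\ge1-\frac{\kappa_j}2>\frac1{1+\kappa_j}.$$
So Lemma F.1 supplies $\Sigma$.

A step in line 3 moves only active coordinates, each by at most $\gamma$. Hence $y_i\in[0,2/3]$ throughout line 3. Each step increases $\|u\|_2^2$ by $\gamma^2/n$ in conditional expectation. Since $\|u\|_2^2\le n$, the expected number of steps is at most $n^2/\gamma^2=O(n^4/\eta^2)$.

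Because $y_i=o_i+(1-2o_i)u_i$, every move preserves $\sum_iy_i$. In line 4 it preserves $\sum_{i\in N}y_i\le n\gamma<1$. Each move there therefore sends another $y_i$ to zero, and there are at most $n$ such moves. All moves are orthogonal to $V$, which proves part 1.

### A.2. The number of fractional coordinates

Let $W_j=\sum_iy_i$ at the start of round $j$, and let $W_{J+1}$ be this sum after round $J$. When the while loop of round $j$ ends, each coordinate is of one of three types.

- If $y_i\le\gamma$, then $y_i\le y_i/2+\gamma/2$.
- If $y_i\ge2/3-\gamma$, its new distance is $1-y_i\le y_i/2+3\gamma/2$.
- Otherwise it is one of fewer than $s_j$ active coordinates, and $y_i\le y_i/2+1/3$.

Since $n\gamma\le1/48$ and $s_j\ge4$,
$$W_{j+1}\le\frac{W_j}2+\frac{s_j}3+\frac{3n\gamma}2\le\frac{W_j+s_j}2 .$$
Also $2^{j_0}W_{j_0}\le1/2$. Iterating gives
$$
2^{J+1}W_{J+1}\le\frac12+\sum_{j\le J}2^js_j\le\frac12+\frac{36r}{a^2}\Big(\sum_{j\le1}2^j+2\sum_{j\ge1}2^{-j/3}\Big)\le\frac{433r}{a^2}.
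$$
By the choice of $J$ we have $2^{J+1}>1/(4a)$. Therefore
$$W_{J+1}\le\frac{1732r}a,\qquad s_J\le\frac{36r}{a^22^{J-1}}\le\frac{576r}a .$$

A fractional coordinate of the output was switched in round $J$, was active when its while loop ended, or is one of at most $r+1$ survivors of line 4. Switched coordinates have $y_i\ge1/3$. The total is thus at most
$$3W_{J+1}+s_J+r+1\le5773\,r/a .$$
Part 2 follows with $C_0=24000$.

### A.3. A smoothed Bernoulli variable

Put $L=1+2a\le3/2$, and let $U$ be uniform on $[-a,1+a]$. Let $K$ be the distribution function of the density $f(s)=\frac{15}{16}(1-s^2)_+^2$. Call a width $h$ *admissible* at $x\in[0,1]$ if $0<h\le a+\min\{x,1-x\}$. For such $h$, define
$$
R(x,h,v)=-a+L\Big[K\Big(\frac{x-v}h\Big)+a\Big(\frac12-v\Big)\Big],\qquad v\in[-a,1+a].
$$
Admissibility and the symmetry of $f$ give $\mathbb EK((x-U)/h)=(x+a)/L$. Also $La|\frac12-v|\le9a/8$. Hence
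$$
\mathbb ER(x,h,U)=x,\qquad R(x,h,U)\in[-\eta,1+\eta].
\tag{6}
$$

**Lemma A.1.** *Let $\varphi:\mathbb R\to\mathbb R$ be convex and $C^2$.*

1. *For fixed $x$, $\mathbb E\varphi(R(x,h,U))$ is nonincreasing in the admissible width $h$.*
2. *Let $h(x)$ be an admissible, convex, $C^2$ width on an interval, with $|h'|\le1$. Suppose that*
$$0\le\kappa\le\tfrac19\,h\max\{a,\ a^{1/3}(h'')^{2/3}\}.\tag{7}$$
*Write $R=R(x,h(x),U)$, and let $R'$ be its total derivative in $x$. Then*
$$\frac{d^2}{dx^2}\mathbb E\varphi(R)\le-\kappa\,\mathbb E\big[\varphi''(R)(R')^2\big].$$

*Proof.* Write $s=(x-v)/h$, $H=f(s)/h$ and $\Lambda(s)=\int_{-\infty}^sK$. Define
$$G(s)=\Lambda(s)-sK(s)=\tfrac5{32}(1-s^2)_+^3 .$$
The second equality follows from $G'=-sf$ and $G(-1)=0$.

Since $\Lambda(s)=s$ for $s\ge1$,
$$
M:=\int_{-a}^vR(x,h,v')\,dv'=L\,[x-h\Lambda(s)]+M_0(v),
$$
where $M_0$ depends on neither $x$ nor $h$. We also have $\partial_vR=-L(H+a)$. For any $C^1$ function $P(v)$ vanishing at $-a$ and $1+a$, integration by parts gives
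$$
\mathbb E[\varphi'(R)\,\partial_vP]=L\,\mathbb E[\varphi''(R)(H+a)P].
\tag{8}
$$
At both endpoints $|s|\ge1$, so $H$ and $G$ vanish there.

For part 1, take $P=\partial_hM=-LG$, so that $\partial_vP=\partial_hR$. Then (8) gives
$$\partial_h\mathbb E\varphi(R)=-L^2\,\mathbb E[\varphi''(R)(H+a)G]\le0 .$$

For part 2, put $b=1-sh'$, so that $ds/dx=b/h$. Total differentiation in $x$ gives
$$R'=LHb,\qquad M'=L(1-K-h'G),\qquad M''=-L(Hb^2+h''G).$$
Apply (8) with $P=M''$, for which $\partial_vP=R''$. We obtain
$$
\frac{d^2}{dx^2}\mathbb E\varphi(R)+\kappa\,\mathbb E[\varphi''(R)(R')^2]
=L^2\,\mathbb E\Big[\varphi''(R)\big\{\kappa H^2b^2-aHb^2-(H+a)h''G\big\}\Big].
$$
The expression in braces is zero when $|s|\ge1$. When $|s|<1$ we have $b^2\le4$, so it is at most
$$Hb^2\big(\kappa H-a-h''G/4\big).$$
Put $\omega=1-s^2\in(0,1]$. We use $5/128\ge1/27$, the inequality $p+q\ge p^{1/3}q^{2/3}$ for $p,q\ge0$, and then (7):
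$$
a+\frac{h''G}4\ \ge\ a+\frac{h''\omega^3}{27}\ \ge\ \frac{\omega^2}9\max\{a,a^{1/3}(h'')^{2/3}\}\ \ge\ \frac{\kappa\omega^2}h\ \ge\ \kappa H .
$$
So the expression in braces is nonpositive. ∎

### A.4. The widths

Let $g(t)=2(1+t)-\sqrt{1+t}$. For $t\ge0$,
$$1+t\le g(t)\le1+2t,\qquad0<g'(t)\le2,\qquad g''(t)=\tfrac14(1+t)^{-3/2}.$$
In round $j$, a coordinate at distance $y\in[0,2/3]$ from its target receives the width
$$h_j(y)=a\,g(2^jy).$$
For $j\le J$ these widths have three properties.

**(W1) They are admissible.** Since $2^ja\le1/4$, we have $|h_j'|\le1/2$ and $h_j(y)\le a+y/2\le a+\min\{y,1-y\}$.

**(W2) They satisfy (7) with $\kappa=\kappa_j$.** First, $ah_j\ge a^2$. Second, with $t=2^jy$,
$$a^{1/3}h_j\,(h_j'')^{2/3}=a^2\,2^{4(j-1)/3}\,\frac{g(t)}{1+t}\ge a^2\,2^{4(j-1)/3}.$$

**(W3) They do not decrease between rounds.** If the target is kept, then $h_{j+1}(y)\ge h_j(y)$. If it is switched, then $h_{j+1}(1-y)\ge h_j(y)$, because $2(1-y)\ge y$.

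As a function of $u_i$, the width is $h_j(u_i)$ or $h_j(1-u_i)$. Lemma A.1 applies in both cases.

### A.5. The convex comparison

By mollification it suffices to consider a convex $\Phi\in C^2(\mathbb R^n)$. Let $U_1,\dots,U_n$ be independent copies of $U$. During round $j$, define the potential
$$F(u)=\mathbb E_U\,\Phi(R_1,\dots,R_n),\qquad R_i=R(u_i,h_j(y_i),U_i).$$

**The initial value.** By (6) and Lemma F.2, the potential starts at most at $\mathbb E\Phi(\chi)$.

**A step within a round.** For active $i,l$, put $Q_{il}=\mathbb E_U[\partial_{il}\Phi(R)\,R_i'R_l']$. Convexity of $\Phi$ gives $Q\succeq0$. For $i\ne l$ we have $\partial_{il}F=Q_{il}$. Conditioning on the other coordinates and applying Lemma A.1(2) gives $\partial_{ii}F\le-\kappa_jQ_{ii}$. Therefore
$$\langle\nabla^2F,\Sigma\rangle\le\big\langle Q,\ \Sigma-(1+\kappa_j)\operatorname{diag}\Sigma\big\rangle\le0 .$$
This holds at every point $u+\gamma\Sigma^{1/2}\theta$ with $\|\theta\|_2\le1$. So $\theta\mapsto F(u+\gamma\Sigma^{1/2}\theta)$ is superharmonic on the unit ball, and its average over the sphere is at most $F(u)$.

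**A change of round.** By (W3) and Lemma A.1(1), applied to one coordinate at a time, the potential does not increase.

The potential is thus a bounded supermartingale. Let $u^\circ$ and $F^\circ$ be the state and the potential when the while loop of round $J$ ends. Optional stopping gives $\mathbb EF^\circ\le\mathbb E\Phi(\chi)$.

**Line 4.** Condition on the history up to that time, and let $R_i$ be the variables that define $F^\circ$. The remaining displacement $\Delta=u-u^\circ$ has mean zero, and $\|\Delta\|_1\le2n\gamma=a/6$.

The $K$-term of $R_i$ is nonincreasing in $U_i$. Hence
$$c_i:=\operatorname{Cov}(R_i,-U_i)\ge La\operatorname{Var}(U_i)=aL^3/12 .$$
So $\psi_i=(\frac12-U_i)/c_i$ satisfies $|\psi_i|\le6/a$, $\mathbb E\psi_i=0$ and $\mathbb E[R_i\psi_i]=1$.

Given $\Delta$, draw $(U_1,\dots,U_n)$ with density $1+\sum_i\Delta_i\psi_i$ relative to the product uniform law. This density is nonnegative and integrates to one. Since $\mathbb E\Delta=0$, the marginal law of $(U_i)$ is still product uniform. Under this coupling,
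$$\mathbb E[R\mid\Delta]=u^\circ+\Delta=u .$$
Jensen's inequality bounds the conditional mean of $\Phi(u)$ by $F^\circ$. Hence $\mathbb E\Phi(u)\le\mathbb E\Phi(\chi)$, which is part 3. ∎

## B. The proof of Lemma 4.2

Reflecting a coordinate preserves convex order. It also preserves (3), because $\sum_\alpha c_\alpha=1$. Constant coordinates satisfy (3) for the same reason. We may therefore assume $\pi_i\le1/2$ for all $i$.

**Balance.** Stage $l$ changes $\langle v,u\rangle$ by $\sum_{i\in I}(v_iu_i/q_i)(\rho_i-q_i)$, which is zero for $v\in V$. Since $\pi_i=q_i^{\nu_i}$, the final $u_i$ is the product of the values $\rho_i$ drawn for it. Thus $u_i\in[0,1]$, and only marked coordinates can be fractional.

**Counting.** Let $N_l$ be the number of marked coordinates with $u_i>0$ after stage $l$. This count is zero before the first stage. All coordinates counted by $N_{l+1}$ take part in stage $l$. The indicator constraint makes their values $\rho_i$ sum to at most $N_{l+1}/2$, so at most half of them receive $\rho_i=1$. By Theorem 4.1,
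$$N_l\le\frac{N_{l+1}}2+\frac{4C_0(r+1)}{\eta_l}.$$
Consequently,
$$N_1\le\frac{32C_0(r+1)}\eta\sum_{l\ge1}\Big(\frac34\Big)^l=\frac{96C_0(r+1)}\eta .$$

**Comparison.** Take independent $\xi_i^{(l)}\sim\mathrm{Bernoulli}(q_i)$ for $l\le\nu_i$, and put
$$\chi_i^{(l)}=(1+\eta_l)\xi_i^{(l)}-\eta_lq_i .$$
This variable has mean $q_i$. As $q_i\in[\frac14,\frac12]$, its two values enclose $[-\eta_l/4,\,1+\eta_l/4]$. Theorem 4.1 and Lemma F.2 give $\rho\le_{\rm cx}\chi^{(l)}_I$ at stage $l$, conditionally on the past.

Let $T_l$ be the diagonal matrix with entries $\chi_i^{(l)}/q_i$ if $l\le\nu_i$, and $1$ otherwise. For convex $\Phi$, define the convex functions
$$\Phi_0=\Phi,\qquad\Phi_l(u)=\mathbb E\,\Phi_{l-1}(T_lu).$$
If stage $l$ takes $u$ to $u'$, the comparison above gives $\mathbb E[\Phi_{l-1}(u')\mid\text{past}]\le\Phi_l(u)$. Iterating shows that the output is dominated by $\Xi$, where
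$$\Xi_i=\prod_{l\le\nu_i}\chi_i^{(l)} .$$

Finally, the variables $\xi_i=\prod_{l\le\nu_i}\xi_i^{(l)}$ are independent $\mathrm{Bernoulli}(\pi_i)$. Let $P_l$ be the operator that integrates out all variables with superscript $l$. Then
$$\Xi=\prod_l\big((1+\eta_l)\,\mathrm{Id}-\eta_lP_l\big)\,\xi .$$
Every product of the $P_l$ is a conditional expectation. Expanding gives (3): the coefficients sum to one, and their absolute values sum to $\prod_l(1+2\eta_l)\le e^\eta$. ∎

## C. The proofs of Theorem 4.3 and Corollary 4.4

**The sample size.** Theorem 4.1 gives $|S|\le C_0(d+1)/\eta$. The space $V$ has dimension at most $2d+3$, so $u$ has at most $96C_0(2d+4)/\eta$ fractional coordinates. These two bounds sum to at most $k$ for a suitable $C$. Since $\mathbf 1\in V$, we have $\sum_{i\in\bar S}u_i\le m$, so at most $m$ coordinates of $u$ equal one. The sample has at most $m+k$ units.

**Cancellation of fitted values.** From $2Z_iY_i=t_i+Z_i\mu_i$ and $w_i=1$ on $S$,
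$$A=\frac1n\sum_i\big[(w_i-1)t_i+w_iz_i\mu_i\big].$$
The constraints in lines 1 and 2 of Algorithm 3 give
$$\sum_i(w_i-1)\tilde X_i=0,\qquad\sum_iw_iz_i\tilde X_i=\sum_iz_i\tilde X_i=0 .$$
Extend $u$ by setting $u_i=\pi_i$ on $S$. Then $A=\Gamma_\beta(u,z)$ for every $\beta$.

**The comparison.** Let $\Xi$ be the vector of Lemma 4.2 for the full vector $\pi$. Take $(\xi,\Xi,(\mathcal F_\alpha))$, the signs $\sigma$ and the design to be mutually independent.

Conditionally on $z$, Lemma 4.2 and Jensen's inequality give
$$u\le_{\rm cx}(\Xi_{\bar S},\pi_S)\le_{\rm cx}\Xi .$$
Theorem 4.1 gives $z\le_{\rm cx}(1+2\eta)\sigma$. The map $\Gamma_\beta$ is affine in each argument separately. Applying the two comparisons in turn yields
$$A\le_{\rm cx}\Gamma_\beta\big(\Xi,(1+2\eta)\sigma\big).$$
By (3) and separate affinity, the right side equals
$$\sum_\alpha c_\alpha\Big((1+2\eta)\,\mathbb E[\mathcal E_\beta\mid\mathcal F_\alpha,\sigma]-2\eta\,\mathbb E[\mathcal E_\beta\mid\mathcal F_\alpha]\Big).$$
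This has mean zero, so $\mathbb EA=0$. The absolute values of its coefficients sum to at most
$$e^\eta(1+4\eta)\le e^{5\varepsilon/8}\le1+\varepsilon .$$
Lemma F.3 now gives (4).

**The remainder.** Conditionally on $(z,w)$, the variable $A$ is fixed. The variables $Z_i-z_i$, $i\in S$, are independent, centered and lie in $[-2,2]$. Hence $\hat\tau$ is unbiased.

For scalar outcomes, Lemma F.2 shows that conditionally
$$B\le_{\rm cx}\bar B:=\frac{2\|\mu\|_\infty}n\sum_{j\le k}\sigma_j',$$
where we pad the sum defining $B$ with zeros if $|S|<k$. The function $x\mapsto\mathbb E\,\ell(x+\bar B)$ is a symmetric convex loss. Applying (4) to it proves (5). ∎

**Proof of Corollary 4.4.** The variable $(1+\varepsilon)\mathcal E_\beta+\bar B$ is a sum of independent centered terms. By (2), its variance is $v_\beta$ and each term is at most $b_\beta$ in absolute value. Part 1 is (5) with $\ell(x)=x^2$.

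For part 2, apply (5) to $\ell(x)=\cosh(\lambda x)$. Bernstein's bound on the moment generating function gives
$$\mathbb Ee^{\lambda|\hat\tau-\tau|}\le2\exp\Big(\frac{\lambda^2v_\beta}{2(1-\lambda b_\beta/3)}\Big),\qquad0<\lambda<3/b_\beta .$$
Markov's inequality, optimized over $\lambda$, gives the claim.

For part 3, use the triangle inequality and apply (4) to the norm. Conditionally on $z$, Lemma F.2 gives $B\le_{\rm cx}\frac2n\sum_{i\in S}\sigma_i\mu_i$, which bounds $\mathbb E\|B\|$. ∎

## D. The proof of the lower bound

**Proof of Theorem 5.1.** Put $p=m/n\le1/4$, $b=m/d$ and $u=pw$.

First let $t$ be the indicator of a stratum $g$. The best oracle has zero error, so the loss $|x|$ forces $\sum_{i\in g}u_i=b$ almost surely.

Next take $D=n$ and $t_i=me_i$. Then
$$\hat\tau-\tau=u-p\mathbf 1,\qquad\mathcal E_0=\xi-p\mathbf 1 .$$
The loss $\big(\|x\|_\infty-(1+\varepsilon)(1-p)\big)_+$ vanishes at $(1+\varepsilon)\mathcal E_0$. It therefore forces $u_i\le1+\varepsilon$ almost surely.

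Let $N_g$ be the number of positive entries of $u$ in stratum $g$. Then $N_g\ge b/(1+\varepsilon)\ge b-\varepsilon b$. Since $\mathbb E\sum_gN_g\le m+k$,
$$\mathbb E\sum_g(N_g-b)_+\le k+\varepsilon m.\tag{9}$$

Let $\|x\|_*$ be the norm that adds the $b$ largest values of $|x_i|$ within each stratum and sums over strata.

We bound the sum of the $b$ largest entries of $u$ in stratum $g$. If $N_g\le b$, the other entries are nonpositive, so the sum is at least $b$. If $N_g>b$, it is at least $b^2/N_g\ge b-(N_g-b)$. Subtracting $p$ from each of these entries and using (9),
$$\mathbb E\|u-p\mathbf 1\|_*\ge m(1-p)-k-\varepsilon m.\tag{10}$$

For the oracle, let $M\sim\mathrm{Bin}(n/d,p)$ be the number enrolled in one stratum. That stratum contributes
$$b(1-p)-(1-2p)(b-M)_+$$
to $\|\mathcal E_0\|_*$. The variable $M$ has mean $b$ and variance $v=b(1-p)\ge3b/4$. Its fourth central moment is at most $3v^2+v\le\frac{13}3v^2$. By Hölder's inequality,
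$$\mathbb E(b-M)_+=\tfrac12\mathbb E|M-b|\ge\tfrac12\sqrt{3v/13}\ge\tfrac15\sqrt b .$$
Since $1-2p\ge1/2$, we get $\mathbb E\|\mathcal E_0\|_*\le m(1-p)-\frac1{10}\sqrt{md}$.

The hypothesis, applied to $\|\cdot\|_*$ and combined with (10), now gives
$$m(1-p)-k-\varepsilon m\le m(1-p)-\tfrac1{10}\sqrt{md}+\varepsilon m .$$
This is the first claim.

If $b=\lfloor(40\varepsilon)^{-2}\rfloor\ge1$, then $2\varepsilon\sqrt b\le1/20$ and $\sqrt b\ge1/(40\sqrt2\,\varepsilon)$. So $k\ge d\sqrt b/20\ge d/(1200\varepsilon)$. ∎

**Proof of Corollary 5.2.** The lower bound is Theorem 5.1 with $k=0$.

For the upper bound, take $\varepsilon=\sqrt{d/m}$ and $k=\lceil C\sqrt{md}\rceil$. Then $k\le m/2$ if $C'$ is large enough. Run `COAS` with all probabilities equal to $p'=(m-k)/n$. It enrols at most $m$ units. Put $p=m/n\le1/2$ and
$$\lambda=\frac{1/p'-1}{1/p-1}=1+\frac{p/p'-1}{1-p}\le1+\frac{4k}m .$$

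At rate $p$, the coefficient pair $(\xi_i/p-1,\ \xi_i\sigma_i/p)$ in (2) is centered. It is supported on the vertices $(-1,0)$ and $(1/p-1,\pm1/p)$ of a triangle $\mathcal T_p$. Since $\lambda\ge1$ and $\lambda/p\ge1/p'$, we have $\mathcal T_{p'}\subseteq\lambda\mathcal T_p$.

By Lemma F.2, the oracle error at rate $p'$ is dominated in convex order by $\lambda$ times the oracle error at rate $p$. Hence (4) holds against the latter with factor $(1+\varepsilon)\lambda=1+O(\sqrt{d/m})$. ∎

## E. The proof of Proposition 6.1

Condition on the intervention, which fixes $a_i$, $G_i$ and $Y_i$. The sample size follows from Lemma 4.2 and $\sum_iu_i=m$. The balance constraints give, for every $\beta$,
$$\hat\tau-\hat\tau_{\rm full}=\frac1n\sum_i\Big(\frac{u_i}{\pi_i}-1\Big)a_i(Y_i-\beta^\top G_i).$$
This is affine in $u$, and it is centered because $\mathbb Eu=\pi$. Now apply $u\le_{\rm cx}\Xi$, the representation (3) and Lemma F.3, using $e^{\varepsilon/2}\le1+\varepsilon$. ∎

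## F. Auxiliary lemmas

**Lemma F.1** (Bansal and Garg, 2017; Theorem 2.5 in Bansal, 2019). *Let $W\subseteq\mathbb R^s$ be a subspace. Let $c>0$ and $\lambda>1$ satisfy $1/\lambda+c\le1-\dim W/s$. Then there is $\Sigma\succeq0$ with $\Sigma W=0$, $\Sigma_{ii}\le1$, $\operatorname{tr}\Sigma\ge cs$ and $\Sigma\preceq\lambda\operatorname{diag}\Sigma$.*

We use it with $\lambda=1+\kappa_j$ and a small $c>0$, and rescale $\Sigma$ to have trace one.

**Lemma F.2.** *Let $W_1,\dots,W_n$ be independent, with $W_i$ taking values in a simplex $\mathcal T_i$, for example an interval. Let $W_1',\dots,W_n'$ be independent, with $W_i'$ supported on the vertices of $\mathcal T_i$ and $\mathbb EW_i'=\mathbb EW_i$. Then $W\le_{\rm cx}W'$.*

*Proof.* Given $W$, send each $W_i$ independently to a vertex, using its barycentric coordinates as probabilities. The result has conditional mean $W$. It has the law of $W'$, because a law on the vertices of a simplex is determined by its mean. Jensen's inequality finishes the proof. ∎

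**Lemma F.3.** *If $0<\sum_\alpha|c_\alpha|\le\lambda$ and $\ell$ is a symmetric convex loss, then*
$$\mathbb E\,\ell\Big(\sum_\alpha c_\alpha\mathbb E[W\mid\mathcal F_\alpha]\Big)\le\mathbb E\,\ell(\lambda W).$$

*Proof.* Put $c=\sum_\alpha|c_\alpha|$. By convexity and symmetry, the left side is at most
$$\sum_\alpha\frac{|c_\alpha|}c\,\mathbb E\,\ell\big(c\,\mathbb E[W\mid\mathcal F_\alpha]\big).$$
By Jensen's inequality this is at most $\mathbb E\,\ell(cW)$. A symmetric convex function is nondecreasing along rays from the origin, so $\mathbb E\,\ell(cW)\le\mathbb E\,\ell(\lambda W)$. ∎
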